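\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of Zero Duality Gap for Low-Rank\\
Neural Network Certification via Scalar Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
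\maketitle

\begin{abstract}
Low-rank semidefinite relaxations can certify the robustness of a ReLU network with far fewer variables than the full semidefinite program (SDP). They are nonconvex, however, so a computed solution needs a certificate of its own. Chiu and Zhang showed that, at sufficient rank and under a nonzero preactivation condition, the Lagrange multipliers of a global minimum exist, are unique, and supply this certificate. Their argument combines a four-stage rank calculation with the Karush--Kuhn--Tucker theorem and strong duality. In this paper, we prove the same theorem from one triangular linear system and one inequality. The inequality says that the objective cannot decrease along a straight feasible segment. Its three terms give stationarity, the signs of the multipliers, and positive semidefiniteness of the slack matrix. The proof uses no duality, separation or implicit function theorem, and needs the preactivation condition only at neurons with an active inequality.
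\end{abstract}

\section{Introduction}

Adversarial training \citep{madry} produces neural networks that resist known attacks, but it does not rule out new ones. To do so, one must bound the classification margin from below over all admissible perturbations. Linear programming bounds are often too loose \citep{salman}, while the SDP relaxation of \citet{raghunathan} requires on the order of $n^2$ variables for a network with $n$ neurons.

\citet{chiu} reduce this number to $nr+1$ by optimizing over a factor of rank $r$. Their main theorem explains why the resulting nonconvex problem still yields the SDP bound. If $r$ is large enough and a global minimum has nonzero preactivations, then its Lagrange multipliers are unique and have zero duality gap. The multipliers that a local solver reports at that point therefore certify global optimality.

The original proof has three parts. First, it verifies the linear independence constraint qualification (LICQ) for one neuron, one layer, several layers, and finally the whole problem (Lemmas F.1--F.3 and Theorem F.4 there). Second, it obtains multipliers from the Karush--Kuhn--Tucker (KKT) theorem, whose usual proof rests on the implicit function theorem and Farkas' lemma \citep[Chapter 12]{nocedal}. Third, it invokes strong duality to obtain an optimal dual solution, which must coincide with those multipliers. The existence of this dual solution is asserted without proof, and it is not automatic (see Section~\ref{sec:sdp}).

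\paragraph{Contributions}
We give a self-contained proof of the main theorem (Theorem~\ref{thm:main}) by elementary linear algebra. Each active constraint is assigned one scalar variable, its \emph{pivot}, so that the corresponding Jacobian is triangular. This replaces the four rank calculations and gives a formula for the multipliers. We then use the pivots to draw straight segments in the feasible set of the SDP. Optimality along these segments is a single inequality, which replaces both the KKT theorem and strong duality. The whole proof is in Appendices~\ref{app:main} and~\ref{app:cq}.

The same calculation gives short proofs of the two companion results of Chiu and Zhang, on first-order optimal points (Lemma~\ref{lem:npcq}) and on escaping saddle points (Theorem~\ref{thm:escape}). These three statements carry the same numbers as in their paper, and are proved under a weaker hypothesis.

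\paragraph{Related work}
The factorization is due to \citet{burer}. For general SDPs, the passage from LICQ to a dual certificate is well known \citep{burer,journee,boumal,rosen,cifuentes}; see \citet{papalia} for a survey. It usually goes through convex duality or second-order necessary conditions. The shortest complete route to Theorem~\ref{thm:main} that we know in the literature keeps the LICQ calculation of Chiu and Zhang, applies the first- and second-order necessary conditions at rank $r+1$, and concludes as in \citet[Lemma 1]{cifuentes}. Later work on verification treats related relaxations in which strict feasibility \citep{ueda} or LICQ \citep{dnn} fails.

Our argument also has precedents. The ordering by layers, and the nonzero derivatives that we select as pivots, already occur in the block matrices of Chiu and Zhang. Computing multipliers from pivot columns and testing signs along feasible segments is the optimality test of the simplex method \citep{dantzig}. Our segments follow the familiar tangent directions of the semidefinite cone, which underlie the nondegeneracy theory of \citet{alizadeh} and \citet{shapiro}. What we contribute is the short proof obtained by combining these ideas. No result from these works is used in it.

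\section{Background}

\paragraph{Notations}
Parentheses $(a,b)$ stack vectors, $a[i]$ is an entry of $a$, and $\e_i$ is a standard basis vector. For matrices, $\inner{A}{B}=\tr(A^TB)$ and $\|A\|$ is the Frobenius norm. The adjoint of a linear map $\cA$ is $\cA^T$. The product $\odot$ and inequalities between vectors are taken entrywise.

\medskip
Fix a ReLU network with layers $x_k\in\R^{n_k}$ for $k=1,\dots,\ell$, and put $n=\sum_kn_k$. Given an input $\hat x$ and a radius $\rho>0$, the worst margin against a chosen class is, up to an additive constant,
\begin{equation}
\phi=\min_{x_1,\dots,x_\ell}\ w_\ell^Tx_\ell
\quad\text{s.t.}\quad
x_{k+1}=\max\{0,W_kx_k+b_k\}\ \ (k<\ell),\quad \|x_1-\hat x\|\le\rho.
\tag{A}\label{eq:attack}
\end{equation}
Robustness is certified by bounding $\phi$ from below.

\section{Rank-constrained relaxation and its dual}\label{sec:sdp}

The relaxation replaces $x_k$ by $u_k\in\R^{n_k}$ and $V_k\in\R^{n_k\times(r-1)}$, and adds a scalar $u_0$. Stack the layers into $u$ and $V$, and write
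\[
x=(u_0,u,\vect V),\qquad U=U(x)=\begin{bmatrix}u_0&0\\u&V\end{bmatrix}.
\]
Number the neurons of layers $2,\dots,\ell$ as $j=1,2,\dots$, one layer after another. If neuron $j$ is the $i$-th of layer $k+1$, then its activation $(p_j,v_j)$ and preactivation $(\alpha_j,\beta_j)$ are
\[
p_j=\e_i^Tu_{k+1},\quad v_j^T=\e_i^TV_{k+1},\qquad
\alpha_j=\e_i^T(W_ku_k+b_ku_0),\quad \beta_j^T=\e_i^TW_kV_k.
\]
The problem of \citet{chiu} is
\begin{equation}
\phi_r=\min_{\|x\|\le R}\ f(x)=u_0\,w_\ell^Tu_\ell
\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,
\tag{BM-$r$}\label{eq:bm}
\end{equation}
where $g$ and $h$ have the components\footnote{We write $\rho^2u_0^2$, as in their Appendix E.2, so that the multipliers match their slack matrix. Writing $\rho^2$ instead gives the same feasible set and adds $\rho^2y_0$ to the multiplier $z_0$.}
\begin{gather*}
h_0=1-u_0^2,\qquad g_0=\|u_1-u_0\hat x\|^2+\|V_1\|^2-\rho^2u_0^2,\\
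g_{j,1}=-u_0p_j,\qquad g_{j,2}=-u_0(p_j-\alpha_j),\qquad
h_j=p_j(p_j-\alpha_j)+v_j^T(v_j-\beta_j).
\end{gather*}
Apart from the constant in $h_0$, these functions are linear in $UU^T$. Thus $f=\inner{F}{UU^T}$, $g=\cG(UU^T)$ and $h=\cH(UU^T)+\e_1$, for a symmetric matrix $F$ and linear maps $\cG,\cH$ on symmetric matrices that do not depend on $r$. Any $X\succeq0$ of rank at most $r$ has a factor of the form $U(x)$, obtained by rotating the first row of an $r$-column factor onto the first axis. Hence
\begin{equation}
\phi_r=\min_{X\succeq0,\ \rank X\le r}\ \inner FX
\quad\text{s.t.}\quad \cG(X)\le0,\quad\cH(X)+\e_1=0,\quad\tr X\le R^2.
\tag{SDP-$r$}\label{eq:sdp}
\end{equation}

The instance $r=n+1$ is convex. Let $X^\star$ be a solution of it with maximum rank $r^\star$. Like Chiu and Zhang, we assume throughout that $\tr X^\star<R^2$. The trace bound then has no effect on the convex optimal value:
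\begin{equation}\label{eq:opt}
X\succeq0,\quad\cG(X)\le0,\quad\cH(X)+\e_1=0
\qquad\Longrightarrow\qquad\inner FX\ge\phi_{n+1},
\end{equation}
because $(1-\theta)X^\star+\theta X$ is feasible for small $\theta>0$. In particular $\phi\ge\phi_{n+1}$, as one sees by taking $u_0=1$, $V=0$ and $u$ feasible for \eqref{eq:attack}.

With multipliers $y$ for $g$ and $z$ for $h$, the Lagrangian and the \emph{slack matrix} are
\begin{equation}\label{eq:lag}
\cL=f+y^Tg+z^Th=z_0+\inner{S(y,z)}{UU^T},\qquad
S(y,z)=F+\cG^T(y)+\cH^T(z).
\end{equation}
If $y\ge0$, then $f\ge\cL$ at feasible points. Since $\tr UU^T\le R^2$, this proves the following bound of Chiu and Zhang.

\begin{proposition}[Dual lower bound]\label{prop:dual}
For all $r\ge1$, $y\ge0$ and $z$,
\[
\phi_r\ge z_0+R^2\min\{0,\lambda_{\min}[S(y,z)]\}.
\]
\end{proposition}

Without a further hypothesis, equality need not be attained. Take one input and one neuron, with $W_1=b_1=\hat x=0$ and $w_2=-1$, so that $\phi_r=0$. At $(u_0,u_1,u_2)=(1,0,t)$ and $V=0$, any $y\ge0$ and $z$ give $\cL\le-t+z_1t^2<0$ for small $t>0$. By \eqref{eq:lag}, the dual bound is therefore always negative.

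\section{Certification via Scalar Pivots}

We now state the results, beginning with the notion of optimality that a local solver aims for.

\begin{definition}[First-order optimality]
Let $g(x)\le0$ and $h(x)=0$. We call $x$ \emph{first-order optimal} if no path\footnote{The restriction on speed is implicit in \citet{chiu}. Without it, a second-order decrease could be made first-order by a change of parameter. All paths that we construct are smooth.} $x(t)=x+O(t)$ satisfies
\[
f(x(t))\le f(x)-\delta t,\qquad g(x(t))\le0,\qquad h(x(t))=0
\]
for some $\delta>0$ and all small $t\ge0$. We call $(y,z)$ \emph{multipliers at $x$} if
\begin{equation}
\nabla f(x)+\nabla g(x)y+\nabla h(x)z=0,\qquad y\odot g(x)=0,\qquad y\ge0.
\tag{KKT}\label{eq:kkt}
\end{equation}
\end{definition}

Neuron $j$ is \emph{tight} at $x$ if $g_{j,1}(x)=0$ or $g_{j,2}(x)=0$, and \emph{loose} otherwise. Our nonzero preactivation condition is
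\begin{equation}
\alpha_j\ne0\quad\text{and}\quad\beta_j\ne0\qquad\text{for every tight neuron }j.
\tag{NPCQ}\label{eq:npcq}
\end{equation}
Chiu and Zhang require this of every neuron.

\begin{lemma}[Nonzero preactivation]\label{lem:npcq}
A feasible point satisfying \eqref{eq:npcq} has at most one pair of multipliers. It has one exactly when it is first-order optimal.
\end{lemma}

\begin{theorem}[Zero duality gap]\label{thm:main}
Suppose that $r\ge r^\star$ and that $x$ is a global minimizer of \eqref{eq:bm} satisfying \eqref{eq:npcq}. Then multipliers $(y,z)$ at $x$ exist and are unique. They satisfy $\lambda_{\min}[S(y,z)]=0$ and
\[
\phi_r=u_0\,w_\ell^Tu_\ell=z_0=z_0+R^2\min\{0,\lambda_{\min}[S(y,z)]\}.
\]
\end{theorem}

The original statement prints $\max$ in place of $\min$. Both versions follow, since the eigenvalue is zero.

The proof does not rely on Lemma~\ref{lem:npcq}. Its main idea is that, for any $D$ and any $P\succ0$, the segment
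\begin{equation}\label{eq:segment}
X(t)=UU^T+t\,(UD^T+DU^T+P)=(U+tD)(U+tD)^T+t\,(P-tDD^T)
\end{equation}
is positive semidefinite for small $t\ge0$. The constraints are affine in $X$, so keeping them satisfied is a linear problem in $D$, with no higher-order error to correct. The pivots solve this problem for every $P$.

At a point that is not optimal for the convex problem, the slack matrix has a negative eigenvalue. The same pivots then produce a path of descent at rank $r+1$.

\begin{theorem}[Escape at the next rank]\label{thm:escape}
Let $x$ be feasible for \eqref{eq:bm}, satisfy \eqref{eq:npcq} and $\|x\|<R$, and have multipliers $(y,z)$. Suppose that $\gamma=-\lambda_{\min}[S(y,z)]>0$, with unit eigenvector $\xi=(\xi_0,\xi_1,\dots,\xi_\ell)$. Then the problem of rank $r+1$ has a feasible path $x_+(t)$, for small $t\ge0$, on which $u_0$ is constant and
\begin{gather*}
u_{k,+}(t)=u_k+O(t^2),\qquad
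V_{k,+}(t)=[V_k,\ t\,(u_k\xi_0/u_0-\xi_k)]+O(t^2),\\
f(x_+(t))=f(x)-\gamma t^2.
\end{gather*}
\end{theorem}

The sign of $\xi_k$ here is the one in Appendix E.3 of \citet{chiu}; their main text prints a plus sign.

\section{Conclusion}

We proved the zero duality gap theorem of Chiu and Zhang by choosing one pivot for each active constraint and testing optimality along straight segments. Existence of the multipliers and their dual feasibility came from the same inequality. The proof also shows that loose neurons need no assumption. Like the original condition, \eqref{eq:npcq} excludes points with $V=0$.

\appendix

\section{Proof of the Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}: zero duality gap}\label{app:main}

Fix a feasible point $x$ satisfying \eqref{eq:npcq}. Let $c=(c_1,\dots,c_m)$ list the \emph{active} constraints, meaning all components of $h$ and those of $g$ that vanish at $x$. Write $c=\cA(UU^T)+\text{const}$ with $\cA$ linear. Let $J$ be the Jacobian of $c$ at $x$, and abbreviate $\nabla f=\nabla f(x)$. The admissible values of $c$ form the cone
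\[
K=\{s\in\R^m:\ s[i]=0\text{ for equalities},\ \ s[i]\le0\text{ for inequalities}\}.
\]
The network enters only through the next lemma, which is proved in Appendix~\ref{app:cq}.

\begin{lemma}[Scalar pivots]\label{lem:pivot}
The active constraints can be ordered, and each assigned an entry of $x$ as its pivot, so that $c_i$ has nonzero derivative at $x$ in its own pivot and does not involve the pivots of $c_{i+1},\dots,c_m$.
\end{lemma}

The pivot columns of $J$ thus form a nonsingular triangular matrix. Padding its inverse with zero rows gives a matrix $B$ with $JB=I$.

Identify a pair $(y,z)$ satisfying $y\odot g(x)=0$ with the vector $\lambda\in\R^m$ of its active entries. Then \eqref{eq:kkt} says that $\nabla f+J^T\lambda=0$ and that $\lambda^Ts\le0$ for all $s\in K$. Multiplying the equation by $B^T$ leaves only one candidate, which proves uniqueness. We now define $\lambda$ to be that candidate, and $S$ to be its slack matrix:
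\[
\lambda=-B^T\nabla f,\qquad S=F+\cA^T(\lambda).
\]
For any direction $d$, any $s\in K$ and any symmetric $P$, put $\tilde d=d+B\,(s-Jd-\cA(P))$. Direct substitution gives
\begin{align}
J\tilde d+\cA(P)&=s,\label{eq:con}\\
\nabla f^T\tilde d+\inner FP&=(\nabla f+J^T\lambda)^Td-\lambda^Ts+\inner SP.\label{eq:obj}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $r\ge r^\star$, the matrix $X^\star$ is feasible for \eqref{eq:sdp}, so $f(x)=\phi_r=\phi_{n+1}$.

Take $P\succ0$ and $D=U(\tilde d)$ in \eqref{eq:segment}. By the product rule,
\[
\cA(UD^T+DU^T)=J\tilde d,\qquad \inner{F}{UD^T+DU^T}=\nabla f^T\tilde d.
\]
By \eqref{eq:con}, the active constraints take the value $ts\in K$ at $X(t)$. For small $t>0$, the inactive constraints remain strict and $X(t)\succeq0$. Hence $\inner{F}{X(t)}\ge f(x)$ by \eqref{eq:opt}. In view of \eqref{eq:obj}, this reads
\begin{equation}\label{eq:key}
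(\nabla f+J^T\lambda)^Td\;-\;\lambda^Ts\;+\;\inner SP\;\ge\;0.
\end{equation}
The inequality holds for all $d$, all $s\in K$ and, by continuity, all $P\succeq0$. Setting two of these three to zero at a time gives
\[
\nabla f+J^T\lambda=0,\qquad y\ge0,\qquad S\succeq0.
\]
Thus \eqref{eq:kkt} holds. Finally, $\cL-z_0$ is a quadratic form in $x$ by \eqref{eq:lag}, so $2\inner{S}{UU^T}=x^T\nabla_x\cL=0$. It follows that $f(x)=\cL=z_0$ and, because $U\ne0$, that $\lambda_{\min}[S]=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:npcq}: nonzero preactivation}

The two companion results concern paths of bounded rank, so they need a curve in place of the segment. We keep the notation above. The following is the usual path construction under LICQ \citep[Chapter 12]{nocedal}, which the pivots make explicit.

\begin{lemma}[Forward pass]\label{lem:path}
For every direction $d$ there is a smooth path $x(\tau)=x+\tau d+O(\tau^2)$, defined for $\tau$ near $0$, with $c(x(\tau))=\tau Jd$.
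\end{lemma}

\begin{proof}
Move the entries that are not pivots as in $x+\tau d$. For $i=1,\dots,m$ in turn, solve $c_i=\tau\,(Jd)[i]$ for its pivot. This is a linear or quadratic equation in one unknown, whose coefficients are smooth functions of $\tau$ already determined. At $\tau=0$ the original value of the pivot is a simple root, so division or the quadratic formula continues it smoothly. Differentiating gives $J(\dot x(0)-d)=0$. As $\dot x(0)-d$ is supported on the pivots, it is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:npcq}]
Uniqueness was shown in Appendix~\ref{app:main}. Suppose that $x$ is first-order optimal, and take $P=0$. By \eqref{eq:con}, the path of Lemma~\ref{lem:path} in direction $\tilde d$ satisfies $g\le0$ and $h=0$ for small $\tau\ge0$, so $\nabla f^T\tilde d\ge0$. This is \eqref{eq:key} with $P=0$, and \eqref{eq:kkt} follows as before.

Conversely, suppose that \eqref{eq:kkt} holds. On any path $x(t)=x+O(t)$ with $g\le0$ and $h=0$, we have $f(x(t))\ge\cL(x(t))=f(x)+O(t^2)$. Hence $x$ is first-order optimal.
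\end{proof}

\subsection{Proof of Theorem~\ref{thm:escape}: escape at the next rank}

\begin{proof}
By uniqueness, $S(y,z)=S$. Let $\bar u=(u_0,u)$ be the first column of $U$. The gradient of $\cL$ in $\bar u$ is $2S\bar u$, so $S\bar u=0$. The vector $\eta=(\xi_0/u_0)\bar u-\xi$ therefore has first entry zero and satisfies $\eta^TS\eta=-\gamma$.

Take $d=0$, $s=0$ and $P=\eta\eta^T$, and let $x(\tau)$ be the path of Lemma~\ref{lem:path} in direction $\tilde d$. Append the column $\sqrt\tau\,\eta$ to $U(x(\tau))$. This gives a point of the problem of rank $r+1$, and adds $\tau P$ to $UU^T$. By \eqref{eq:con}, all active constraints vanish there; in particular $u_0$ is constant. The other constraints and the norm bound remain strict for small $\tau\ge0$.

The objective $\psi(\tau)=f(x(\tau))+\tau\inner FP$ is smooth, and $\psi'(0)=\inner SP=-\gamma$ by \eqref{eq:obj}. Hence $\psi(\tau)=f(x)-\gamma t^2$ has a solution $\tau=t^2+O(t^4)$, smooth in $t^2$. Then $\sqrt\tau=t+O(t^3)$, which gives the stated path.
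\end{proof}

\section{Proof of Constraint Qualification}\label{app:cq}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
List $h_0$ first, then $g_0$ if it is active, then the active constraints of neurons $j=1,2,\dots$, with $h_j$ last for each neuron. Choose the pivots as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Active constraint & Pivot & Derivative in the pivot\\
\midrule
$h_0$ & $u_0$ & $-2u_0$\\
$g_0$ & an entry of $[u_1,V_1]$ & that entry of $2[u_1-u_0\hat x,\ V_1]$\\
$h_j$, for $j$ loose & $p_j$ & $2p_j-\alpha_j$\\
$g_{j,1}$ or $g_{j,2}$, for $j$ tight & $p_j$ & $-u_0$\\
$h_j$, for $j$ tight & an entry of $v_j$ & that entry of $2v_j-\beta_j$\\
\bottomrule
\end{tabular}
\end{center}
We check that every derivative is, or can be chosen, nonzero. First, $u_0=\pm1$. If $g_0$ is active, then $[u_1-u_0\hat x,\ V_1]$ has norm $\rho>0$. If $j$ is loose, then $u_0(2p_j-\alpha_j)=-g_{j,1}-g_{j,2}>0$.

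If $j$ is tight, then $p_j=0$ or $p_j=\alpha_j$, and only one of its inequalities is active because $\alpha_j\ne0$. In either case $h_j=0$ reads $v_j^T(v_j-\beta_j)=0$. This rules out $v_j=\beta_j/2$, because $\beta_j\ne0$.

Finally, $h_0$ involves only $u_0$, and $g_0$ only $u_0,u_1,V_1$. The constraints of neuron $j$ involve only $u_0$, the preceding layer and $(p_j,v_j)$, and its inequalities do not involve $v_j$. So no constraint involves a later pivot.
\end{proof}

The other two input sets used by Chiu and Zhang need only a change of pivots in the first layer.

\begin{corollary}[Other input sets]
Lemma~\ref{lem:npcq} and Theorems~\ref{thm:main} and~\ref{thm:escape} remain true, with $S$ defined by \eqref{eq:lag}, after either of the following changes:
\begin{enumerate}
\item[(i)] the pixel bounds $0\le u_0u_1[i]\le u_0^2$ are added for all $i$, and $V_1\ne0$ at $x$;
\item[(ii)] $g_0$ is replaced by the $\ell_\infty$ constraints $(u_1[i]-u_0\hat x[i])^2+\|\e_i^TV_1\|^2\le\rho_i^2u_0^2$, with all $\rho_i>0$.
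\end{enumerate}
\end{corollary}

\begin{proof}
In (i), each pixel has at most one active bound. Give it the pivot $u_1[i]$ and list it after $h_0$ and before $g_0$. If $g_0$ is active, give it a nonzero entry of $V_1$ as pivot. In (ii), choose a pivot for each active input constraint within its own row, as was done for $g_0$. In both cases Lemma~\ref{lem:pivot} holds and the new constraints are linear in $UU^T$, so Appendix~\ref{app:proofs} applies unchanged.
\end{proof}

\end{document}
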